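# Estimated censoring weights are as good as the true ones, in every norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse probability censoring weighting (IPCW) makes it possible to fit a cure regression without a latency model, but the weights must be estimated. For one fixed estimating equation, it is classical that estimating them efficiently does not increase the asymptotic variance. We prove a corresponding comparison in every norm. Suppose that censoring follows a proportional hazards model with bounded hazard ratios. Then, at every sample size and over every class of functions, each moment of the uniform error with Breslow or Kaplan–Meier weights is at most a constant times the same moment with the true weights. No positivity, entropy or tail condition is needed. Estimating the Cox coefficient at the root-$n$ rate costs a further constant factor, on an event of high probability. When the survival curve has a plateau, as in cure models, the constant tends to one uniformly over all classes, outside an event of vanishing probability. Without a plateau this can fail. Thus maximal inequalities for independent observations transfer to IPCW with estimated weights. We apply this to cure regression without a cure threshold, in fixed and in high dimension.

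**Keywords.** Bernoulli processes; Cox model; Cure regression; Empirical processes; Inverse probability censoring weighting.

**MSC subject classification:** 62N01, 62N02, 60E15

## 1 Introduction

In many survival studies some individuals never experience the event of interest. Let $T\in(0,\infty]$ be the survival time, $B=\mathbb 1(T=\infty)$ the cure status and $\pi(X)=\Pr(B=1\mid X)$ the cure regression function. Censoring at a time $C$ hides $B$, and one observes only $Y=T\wedge C$, $\Delta=\mathbb 1(T\le C)$ and $X$. Burke and Patilea (2018) insert the synthetic response $1-\Delta/\widehat S_C(Y-\mid X)$ into the Bernoulli likelihood, where $\widehat S_C$ estimates the conditional survivor function $S_C$ of $C$. The survival times of the uncured then need no model.

With the true $S_C$, this criterion would be a sum of independent terms. With $\widehat S_C$, each term depends on the whole sample, and the largest weights are the least accurate. Burke and Patilea therefore assume a uniform law of large numbers and an iid representation, which they check when $S_C$ stays away from zero at all event times (*positivity*). They also point out that the estimated weights seem to do better than the true ones. They support this by simulation with Cox weights, and leave a formal study for later work. This raises a broader question. Can the estimated weights always replace the true ones, whatever is being estimated and however the error is measured?

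For a fixed finite-dimensional parameter, the asymptotic variance inequality is due to Robins and Rotnitzky (1992); see also Hitomi et al. (2008). Saegusa and Wellner (2013) treat fixed Donsker classes under two-phase sampling with bounded weights. Su et al. (2023) give a nonasymptotic analysis of a scalar treatment effect under strict overlap. For censored data, central limit theorems for Kaplan–Meier integrals were proved by Stute (1996) and, without covariates but under weaker conditions, by Akritas (2000). Lopez (2011) considers kernel weights. Finite-sample bounds under positivity are given by Goldberg (2019) for bounded functions with Kaplan–Meier weights, and by Ausset et al. (2022) for bounded VC classes with kernel weights. To our knowledge, no earlier result compares the two weightings uniformly over classes of functions.

We establish two such comparisons.

1. Under proportional hazards censoring, the error with estimated weights is at most a constant multiple of the error with true weights (Theorem 1). The constant does not depend on the sample size, the class, the law of $(T,X)$ or the baseline hazard. The weights may have infinite variance.
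2. For any censoring estimator with a square-integrable iid representation, the classical variance inequality implies the same comparison with constant $1+o(1)$, uniformly over all classes (Theorem 2). This covers Cox and Kaplan–Meier weights when the survival curve has a plateau.

The first result rests on the fact that, after ranking the subjects by decreasing observed time, the influence of subject $j$ on the weight of subject $i$ is of relative order $1/\max(i,j)$. The theorem of Bednorz and Latała (2014) shows that such matrices act boundedly on Rademacher sums in every normed space.

Sections 2 and 3 set out the notation and the weights. Section 4 contains the results, Section 5 gives two counterexamples, and Section 6 concludes. All proofs are in the Appendix (Section 7).

## 2 Preliminaries

Let $(T_i,C_i,X_i)$, $1\le i\le n$, be iid copies of $(T,C,X)$, with $C\in(0,\infty)$ and $T\perp C\mid X$. The covariate space is arbitrary. In particular, $X$ may include the path of a time-dependent covariate. Write $O=(Y,\Delta,X)$, let $P$ be its law, and put $H(t)=\Pr(Y\ge t)$.

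The true and the estimated weights are
$$W_i=\frac{\Delta_i}{S_C(Y_i-\mid X_i)},\qquad \widehat W_i=W_i\widehat Z_i,\qquad \widehat Z_i=\frac{S_C(Y_i-\mid X_i)}{\widehat S_C(Y_i-\mid X_i)} .$$
For a function $f(t,x)$, define
$$Q_nf=\frac1n\sum_{i=1}^nW_if(Y_i,X_i),\qquad \widehat Q_nf=\frac1n\sum_{i=1}^n\widehat W_if(Y_i,X_i),\qquad Qf=\mathbb E\{Wf(Y,X)\}.$$
Follow-up is *sufficient* if $S_C(T-\mid X)>0$ almost surely on $\{T<\infty\}$. In that case $Qf=\mathbb E\{(1-B)f(T,X)\}$. We use this condition only in Theorem 4.

A *class* $\mathcal F$ is any countable set of $Q$-integrable functions. For $p\ge1$ and a process $G$ indexed by $\mathcal F$, put
$$\|G\|_{\mathcal F}=\sup_{f\in\mathcal F}|Gf|,\qquad \|G\|_{\mathcal F,p}=(\mathbb E\|G\|_{\mathcal F}^p)^{1/p}.$$
The norm of any separable Banach space is a supremum of this kind.

## 3 Estimation of the weights

**Assumption 1** *(Proportional hazards censoring).*
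$$S_C(t\mid X)=\exp\Big\{-\int_0^t r(u,X)\,d\Lambda(u)\Big\},\qquad 1\le r\le\rho<\infty,$$
where $\Lambda:[0,\infty]\to[0,\infty]$ is nondecreasing, continuous and onto.

A common factor can be moved between $r$ and $\Lambda$, so $\rho$ is just a bound on the hazard ratio between two subjects. The assumption includes the time-dependent Cox model of Robins and Finkelstein (2000) with bounded covariates.

Write $r_i(t)=r(t,X_i)$, and let $\widehat r_i(t)>0$ be any estimate of it, possibly computed from the same sample. Let $N_i(t)=\mathbb 1(Y_i\le t,\Delta_i=0)$ and $N=\sum_iN_i$. We consider
$$\widehat S_C(Y_i-\mid X_i)=\exp\bigg\{-\int_{(0,Y_i)}g\bigg(\frac{\widehat r_i(t)}{\sum_j\widehat r_j(t)\mathbb 1(Y_j\ge t)}\bigg)dN(t)\bigg\},\tag{1}$$
with either $g(x)=x$, the Breslow form, or $g(x)=-\log(1-x)$, the product-limit form. The latter gives the Kaplan–Meier weights when $\widehat r\equiv1$. The weights are not truncated and the sample is not split.

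## 4 Finite-sample and asymptotic results

### 4.1 Comparison at every sample size

Let $\Omega_\gamma$ be the event that $|\log\{\widehat r_i(t)/r_i(t)\}|\le\gamma/\sqrt n$ for all $i$ and all observed censoring times $t\le Y_i$.

**Theorem 1.** *Let Assumption 1 hold and let $\widehat S_C$ be given by (1). For each $p\ge1$ there is a constant $K$, depending only on $p$ and $\rho$, such that for every $n\ge1$, every class $\mathcal F$ and every $0\le\gamma\le\sqrt n/\log(en)$,*
$$\big\|\mathbb 1_{\Omega_\gamma}(\widehat Q_n-Q)\big\|_{\mathcal F,p}\le K(1+\gamma)\,\|Q_n-Q\|_{\mathcal F,p}.$$
*In particular, if $\widehat r=r$, then $\|\widehat Q_n-Q\|_{\mathcal F,p}\le K\|Q_n-Q\|_{\mathcal F,p}$.*

The right-hand side is a moment of an ordinary empirical process, so any bound for it is inherited by $\widehat Q_n$. This includes bounds for localized classes, for classes that grow with $n$, and for heavy-tailed weights. For Kaplan–Meier weights under covariate-free censoring, $K$ depends on $p$ alone. For a Cox model with bounded covariates and a root-$n$ consistent coefficient, a large fixed $\gamma$ makes $\Pr(\Omega_\gamma)$ as close to one as desired.

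### 4.2 The asymptotic constant

We now fix the law of $(T,C,X)$ and allow any censoring model.

**Assumption 2** *(I.I.D. representation of the weights).* There is a kernel $k\in L^2(P\otimes P)$, with $\mathbb E\,k(o,O)=0$ for almost every $o$ and $k(o,\cdot)=0$ for censored $o$, such that:

1. $\sum_i\Delta_i\{\widehat Z_i-1-n^{-1}\sum_{j\ne i}k(O_i,O_j)\}^2=o_{\mathbb P}(1)$;
2. with $(\mathcal Ka)(o')=\mathbb E\{a(O)k(O,o')\}$, we have $\operatorname{Var}(a+\mathcal Ka)\le\operatorname{Var}(a)$ for every bounded real function $a(O)$ that vanishes on $\{\Delta=0\}$.

The first part asks for a linearization of $\widehat S_C$ with root mean square remainder $o_{\mathbb P}(n^{-1/2})$. The second is the classical variance inequality, for one bounded function at a time.

**Theorem 2.** *Let Assumption 2 hold, let $\Pr(\Delta=0)>0$ and let $p\ge1$. There are events $\Omega_n'$ with $\Pr(\Omega_n')\to1$ and numbers $\delta_n\to0$ such that, for every $n$ and every class $\mathcal F$,*
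$$\big\|\mathbb 1_{\Omega_n'}(\widehat Q_n-Q)\big\|_{\mathcal F,p}\le(1+\delta_n)\,\|Q_n-Q\|_{\mathcal F,p}.$$

Neither $\Omega_n'$ nor $\delta_n$ depends on $\mathcal F$. The theorem therefore applies to classes for which no Gaussian approximation is valid.

To check Assumption 2 for Cox weights, let $M_i(t)=N_i(t)-\int_0^{t\wedge Y_i}r_i\,d\Lambda$ and $\sigma(t)=\mathbb E\{r(t,X)\mathbb 1(Y\ge t)\}$.

**Assumption 3** *(Cox weights).* Assumption 1 holds with $r(t,X)\propto\exp\{\beta^\top V(t)\}$, where $V(t)=V(t,X)$ is a bounded vector of fixed dimension. Put
$$\bar v(t)=\frac{\mathbb E\{V(t)r(t,X)\mathbb 1(Y\ge t)\}}{\sigma(t)},\qquad \ell_i=\int(V_i-\bar v)\,dM_i .$$
The matrix $I=\mathbb E\,\ell_1\ell_1^\top$ is nonsingular, and (1) is computed with an estimator satisfying
$$\widehat\beta-\beta=I^{-1}n^{-1}\sum_i\ell_i+o_{\mathbb P}(n^{-1/2}).$$

This is the usual expansion of the partial likelihood estimator (Andersen and Gill, 1982, Section 4). Kaplan–Meier weights correspond to having no $V$. Let $\Pi$ be the orthogonal projection in $L^2(P)$ onto the closed span of the components of $\ell_1$ and the variables $\int\phi\,dM_1$, $\phi\in L^2(\sigma\,d\Lambda)$.

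**Lemma 1.** *Let Assumption 3 hold, and suppose that*
$$\mathbb E\{\Delta/H(Y)\}<\infty.\tag{2}$$
*Then Assumption 2 holds with $\mathcal Ka=-\Pi a$.*

The expectation in (2) is the total mass of the cumulative hazard targeted by the pooled Nelson–Aalen estimator. So (2) holds whenever the limiting Kaplan–Meier curve levels off above zero. If $C$ is independent of $(T,X)$, the expectation is at most $-\log\Pr(B=1)$, and any positive cure fraction is enough. A cure fraction together with positivity also implies (2).

### 4.3 Limit theorems and cure regression

The next two results require neither positivity nor (2). Write $a_f=Wf(Y,X)$.

**Theorem 3.** *Let Assumption 3 hold.*

1. *For any sequence of classes, $\|\widehat Q_n-Q\|_{\mathcal F_n}=O_{\mathbb P}(\mathbb E\|Q_n-Q\|_{\mathcal F_n})$.*
2. *If $\mathbb E\,a_f^2<\infty$, then $\widehat Q_nf-Qf=n^{-1}\sum_i(a_f-Qf-\Pi a_f)(O_i)+o_{\mathbb P}(n^{-1/2})$.*
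3. *If $\{a_f:f\in\mathcal F\}$ is a $P$-Donsker class with integrable envelope, then $\sqrt n(\widehat Q_n-Q)$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight Gaussian process.*

Consider now the logistic cure model $\pi(X)=\pi(X;\theta_0)$, where $\pi(x;\theta)=1/(1+e^{-\theta^\top x})$ and $X\in\mathbb R^d$ contains an intercept. The criterion of Burke and Patilea (2018), without trimming, is
$$\widehat\ell^*(\theta)=\sum_{i=1}^n\{\log\pi(X_i;\theta)-\widehat W_i\,\theta^\top X_i\}.$$
Let $\widehat\theta$ be its maximizer, and put $\Sigma=\mathbb E[\pi(X)\{1-\pi(X)\}XX^\top]$.

**Theorem 4.** *Suppose that follow-up is sufficient.*

1. *If Assumption 3 holds and $\mathbb E\,XX^\top$ is finite and nonsingular, then $\widehat\theta$ is consistent.*
2. *If also $\mathbb E(W^2|X|^2)<\infty$, then $\sqrt n(\widehat\theta-\theta_0)\rightsquigarrow N(0,\Sigma^{-1}(\Psi_0-\Psi_1)\Sigma^{-1})$, where*
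$$\Psi_0=\operatorname{Var}[\{1-\pi(X)-W\}X],\qquad \Psi_1=\operatorname{Var}\{\Pi(WX)\}.$$
*Moreover, $\Psi_1\neq0$ whenever $\Pr(C<T<\infty)>0$.*
3. *In the setting of Theorem 1, suppose that all coordinates of $X$ lie in $[-1,1]$. Then, for all $n$ and $d$, with $K$ depending only on $\rho$,*
$$\mathbb E\big\{\mathbb 1_{\Omega_\gamma}\|n^{-1}\nabla\widehat\ell^*(\theta_0)\|_\infty\big\}\le K(1+\gamma)\sqrt{(1+\mathbb EW^2)\log(2d)/n}.$$

The true weights give the variance $\Sigma^{-1}\Psi_0\Sigma^{-1}$, and the moment condition in part 2 is exactly what makes it finite. Part 3 bounds the only quantity through which the weights enter the standard analysis of the lasso (Negahban et al., 2012), since the Hessian of $\widehat\ell^*$ does not involve them.

## 5 Two counterexamples

**The constant must depend on $\rho$.** Take $\Lambda(t)=t$, $X$ uniform on $\{1,\dots,L\}$, $\widehat r=r=L^X$, $T=1/r$ and $f\equiv1$. Then $W=e\Delta$, $Qf=1$ and $\mathbb E|Q_nf-1|\le\sqrt{(e-1)/n}$.

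Fix $n$ and let $L\to\infty$. With probability tending to one, every other subject $j$ censored before $T_i$ has $r_j\ge Lr_i$. Hence $\widehat W_i-\Delta_i\to0$ in probability, and $\liminf\mathbb E|\widehat Q_nf-1|\ge1-e^{-1}$. Since $n$ is arbitrary, no constant works for all $\rho$.

**Without a plateau, the constant need not tend to one.** Let $T,C,X$ be independent, with $S_C(t)=2^{-t}$ and $X$ uniform on $[0,1]$. Let $T$ be integer valued, with $s_l=\Pr(T\ge l)>0$ and $s_{l+1}/s_l\to0$. Use Kaplan–Meier weights and $n=\lceil2^{l+2}/s_l\rceil$. Let $\mathcal F_l$ consist of the indicators of $\{l\}\times((j-1)/l,j/l]$, $1\le j\le l$.

As $l\to\infty$, the numbers of events at $l$ and of censorings in $(l-1,l)$ converge to independent Poisson variables $\eta,\eta'$ with mean 4. Since $nH(l-1)\to\infty$, Lemma A4 below gives $\widehat S_C(l-1)/S_C(l-1)\to1$ in probability. Consequently
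$$n2^{-l}\|\widehat Q_n-Q\|_{\mathcal F_l}\rightsquigarrow\mathbb 1(\eta>0)\frac{\eta+\eta'}{2\eta},\qquad n2^{-l}\,\mathbb E\|Q_n-Q\|_{\mathcal F_l}\to\Pr(\eta>0).$$
By Fatou's lemma, the ratio of the expected errors has lower limit at least $\frac12+2\,\mathbb E(\eta^{-1}\mid\eta>0)>1.15$. This remains true after removing any events of vanishing probability.

## 6 Discussion

For the weights considered here, an error bound can be derived as if the censoring distribution were known and then transferred by Theorem 1. A plateau, which is what makes a cure analysis plausible, also removes the loss in the constant. The proof of Theorem 2 does not use the time structure, so it applies equally to estimated propensity scores that satisfy Assumption 2.

We have not determined the best constant in Theorem 1. The dimension of the cure model is unrestricted, but a censoring model of growing dimension is paid for through $\gamma$. The scalar results of Su et al. (2023) suggest that this cost may be avoidable up to dimension $\sqrt n$. Kernel estimators of $S_C$ are not covered.

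## 7 Appendix

### 7.1 Auxiliary inequalities

By monotone convergence, it suffices to prove Theorems 1 and 2 for finite $\mathcal F$. Put $a=(a_f)_{f\in\mathcal F}$, $a_i=a(O_i)$ and $\mu=\mathbb Ea$. We write $\|\cdot\|$ for the maximum norm on $\mathbb R^{\mathcal F}$, $|\cdot|$ for the Euclidean norm, and $\|\xi\|_p=(\mathbb E\|\xi\|^p)^{1/p}$. We may assume that
$$\mathcal E_n=\Big\|\sum_{i\le n}(a_i-\mu)\Big\|_p=n\|Q_n-Q\|_{\mathcal F,p}<\infty.$$
In Sections 7.1 and 7.2, $K$ denotes constants depending only on $\rho$ and the moment orders involved.

Let $\varepsilon_i$ be independent random signs, and put $\operatorname{Rad}(b)=\mathbb E_\varepsilon\|\sum_i\varepsilon_ib_i\|$. Then $\max_i\|b_i\|\le\operatorname{Rad}(b)$. The Cauchy–Schwarz and Khinchine inequalities, applied to each coordinate, give
$$\Big\|\sum_iv_ib_i\Big\|\le\sqrt2\,|v|\operatorname{Rad}(b),\qquad v\in\mathbb R^n.\tag{3}$$

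We use the symmetrization, contraction, Kahane and Rosenthal inequalities in their standard forms, together with the following results.

- **Bernoulli theorem** (Bednorz and Latała, 2014, Theorem 1.1). There is a universal $L$ such that every bounded $\mathcal T\subset\mathbb R^n$ is contained in a sum $\mathcal T_1+\mathcal T_2$ for which both $\sup_{\mathcal T_1}\sum_i|t_i|$ and $\mathbb E\sup_{\mathcal T_2}\langle t,\zeta\rangle$ are at most $L\,\mathbb E\sup_{\mathcal T}\langle t,\varepsilon\rangle$. Here $\zeta$ is standard Gaussian.
- **Decoupling** (de la Peña and Giné, 1999, Theorem 3.1.1). For an integrable vector-valued kernel $\psi$ and an independent copy $(O_j')$ of the sample, $\|\sum_{i\ne j}\psi(O_i,O_j)\|_p\le K\|\sum_{i\ne j}\psi(O_i,O_j')\|_p$.
- **Hoffmann-Jørgensen inequality** (Ledoux and Talagrand, 1991, Theorem 6.20). For independent centred vectors with $\|\xi_i\|\le t$, we have $\|\sum\xi_i\|_q\le K(\|\sum\xi_i\|_1+t)$.
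- **Burkholder inequalities.** Let $\widetilde N$ be a counting process with continuous compensator $\widetilde A$, and let $\phi$ be predictable and locally bounded. Then $\mathbb E|\int\phi\,d(\widetilde N-\widetilde A)|^q$ is at most $K\mathbb E(\int\phi^2d\widetilde N)^{q/2}$ for $q\ge1$. For $q\ge2$ it is also at most $K\mathbb E\{(\int\phi^2d\widetilde A)^{q/2}+\int|\phi|^qd\widetilde A\}$.

The use of the Bernoulli decomposition to compare a random vector with a Rademacher sum appears in Latała (2009) and in Bednorz and Latała (2014). We need the following form.

**Lemma A1.** *If an $n\times n$ matrix satisfies $|G_{ij}|\le1/\max(i,j)$, then $\mathbb E_\varepsilon\|\sum_i(G\varepsilon)_ib_i\|\le K\operatorname{Rad}(b)$ for all vectors $b_1,\dots,b_n$.*

*Proof.* Entrywise, $|G_{ij}|$ is dominated by the sum of the Cesàro matrix and its transpose. Hardy's inequality therefore gives $\|G\|_{\rm op}\le4$. Row $i$ has squared length at most $2/i$, so
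$$\mathbb E\max_i|(G\varepsilon)_i|\le\Big\{\sum_i3(2/i)^2\Big\}^{1/4}<3.$$
Apply the Bernoulli theorem to $\mathcal T=\{\pm(b_i(f))_{i\le n}:f\in\mathcal F\}$. The set $\mathcal T_1$ contributes at most $3L\operatorname{Rad}(b)$. For $\mathcal T_2$, two applications of Jensen's inequality give
$$\mathbb E\sup_{\mathcal T_2}\langle t,G\varepsilon\rangle\le2\,\mathbb E\sup_{\mathcal T_2}\langle t,G\zeta\rangle\le8\,\mathbb E\sup_{\mathcal T_2}\langle t,\zeta\rangle\le8L\operatorname{Rad}(b).$$
The first uses $\mathbb E|\zeta_1|\ge1/2$. The second holds because $4\zeta$ has the law of $G\zeta$ plus an independent centred Gaussian vector. ∎

**Lemma A2.** *Let $w_i=w(O_i)\ge0$, and let $\xi_i\ge0$ satisfy $\mathbb E(\xi_i^{p^2}\mid O_i)\le K$. Then*
$$\Big\|\sum_iw_i\xi_i\Big\|_p\le K\{n\mathbb Ew+(n\mathbb Ew^p)^{1/p}\}.$$

*Proof.* Put $w_+=\sum_iw_i$. By Jensen's inequality, $(\sum w_i\xi_i)^p\le\sum w_i\xi_i^pw_+^{p-1}$. Conditional Hölder and independence give
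$$\mathbb E(\xi_i^pw_+^{p-1}\mid O_i)\le K(w_i+\|w_+\|_p)^{p-1}.$$
Thus the $p$th moment is at most $K(n\mathbb Ew^p+n\mathbb Ew\,\|w_+\|_p^{p-1})$. Rosenthal's inequality for nonnegative summands bounds $\|w_+\|_p$ by the right-hand side of the lemma. ∎

Put $p_0=\Pr(\Delta=0)$ and $\lambda=np_0$. Let $\kappa=\sqrt\lambda$ if $\lambda\ge1$, and $\kappa=\lambda^{1/p}$ otherwise.

**Lemma A3.** $\kappa\|\mu\|\le3\mathcal E_n$.

*Proof.* We may assume $0<p_0<1$. Let $n_0=\sum_i(1-\Delta_i)$. Since $\mathbb E(a\mid\Delta)=\Delta\mu/(1-p_0)$, conditioning on the $\Delta_i$ gives
$$\mathcal E_n\ge\|\mu\|\,\|n_0-\lambda\|_p/(1-p_0).$$
With $s^2=\lambda(1-p_0)$, the fourth central moment of $n_0$ is at most $s^2+3s^4$. Hölder's inequality then gives $\mathbb E|n_0-\lambda|\ge s^2/\sqrt{1+3s^2}$. Hence $\mathcal E_n\ge\|\mu\|\lambda/\sqrt{1+3\lambda}$, which settles the case $\lambda\ge1$. For $\lambda<1$, combine both bounds with $\lambda^{1/p}\le\|n_0\|_p\le\|n_0-\lambda\|_p+\lambda$. ∎

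### 7.2 Proof of Theorem 1

Put
$$R(t)=\sum_j\mathbb 1(Y_j\ge t),\qquad D(t)=\sum_jr_j(t)\mathbb 1(Y_j\ge t),\qquad x_i=r_i/D,$$
and let $m=nH$ and $\bar m=m\vee1$. Since $r\ge1$, we have $H(y)\le H(t)e^{\Lambda(t)-\Lambda(y)}$ for $t\le y$. Therefore
$$\int_0^ym^{-\alpha}\,d\Lambda\le\alpha^{-1}m(y)^{-\alpha},\qquad\alpha>0.\tag{4}$$

Almost surely, no censoring time is tied with another observed time. The values of $R$ at different censoring times are distinct integers. At a censoring time before $Y_i$, we have $x_i\le\rho/(1+\rho)$, and so
$$x_i\le g(x_i)\le e^{g(x_i)}-1\le\frac{x_i}{1-x_i}\le x_i+(1+\rho)x_i^2.\tag{5}$$

For every subject, censored or not, and $t\le Y_i$, define
$$Z_i(t)=\exp\Big\{\int_{(0,t)}g(x_i)\,dN-\int_0^tr_i\,d\Lambda\Big\},\qquad Z_i=Z_i(Y_i).$$
Thus $Z_i$ is the value of $\widehat Z_i$ when $\widehat r=r$. Define also
$$h(O_i,O_j)=\mathbb 1\{m(Y_i)\ge1\}\int_{(0,Y_i)}\frac{r_i\,dM_j}{n\sigma},\qquad e_i=Z_i-1-\sum_{j\ne i}h(O_i,O_j).$$
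The kernel $h$ is centred in its second argument. By (4) and $n\sigma\ge m$,
$$|h(O_i,O_j)|\le\frac{\rho+\rho^2}{\max\{\bar m(Y_i),\bar m(Y_j)\}}.\tag{6}$$

**Lemma A4.** *For $q\ge1$ and $t\le Y_i$,*
$$\mathbb E\{Z_i(t)^q\mid O_i\}\le e^{q^2\rho^2},\qquad \mathbb E(|e_i|^q\mid O_i)\le K\bar m(Y_i)^{-q}.$$

*Proof.* Throughout, condition on $O_i$ and put $y=Y_i$. Let $N',M',R',D'$ denote the sums over $j\neq i$. Then $N'$ has compensator $\int D'd\Lambda$.

Put $z=r_i\mathbb 1(D'>0)/D'$. The stochastic exponential of $\int qz\,dM'$ is
$$\prod(1+qz)\,\exp\Big\{-q\int r_i\mathbb 1(D'>0)\,d\Lambda\Big\},$$
where the product runs over the jumps of $N'$. It is a nonnegative local martingale, so its mean is at most one. At each jump, (5) gives
$$e^{qg(x_i)}\le(1+z)^q\le(1+qz)e^{q^2z^2/2}.$$
Moreover, $z\le\rho/R'$, so the sum of $z^2$ over the jumps is at most $2\rho^2$. This proves the first bound. It also proves the second when $m(y)<1$, since then $e_i=Z_i-1$.

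Suppose that $m(y)\ge1$. For $t\le y$, we have $D\ge1+R'$, where $R'(t)$ is binomial with parameters $n-1$ and $H(t)$. For integer $q$, the elementary bound $\mathbb E\{(R'+1)\cdots(R'+q)\}^{-1}\le m^{-q}$ gives
$$\|(1+R')^{-1}\|_q\le K/m,\tag{7}$$
and this is valid whenever $m>0$. For $t\le y$, Rosenthal's inequality gives $\|D-n\sigma\|_q\le K\sqrt m$. Hence, for every $q$,
$$\|D'\|_q\le Km,\qquad\|x_i\|_q\le K/m,\qquad\|x_i-r_i/(n\sigma)\|_q\le Km^{-3/2}.$$

Let $\alpha\ge1$, and let $\phi$ be predictable with $\|\phi(t)\|_q\le Km(t)^{-\alpha}$ for every $q$. The second Burkholder inequality, followed by the Minkowski and Hölder inequalities and (4), gives for $q\ge2$
$$\Big\|\int_0^y\phi\,dM'\Big\|_q\le K\{m(y)^{1/2-\alpha}+m(y)^{1/q-\alpha}\}\le Km(y)^{1/2-\alpha}.\tag{8}$$

Since $x_iD'=r_i(1-x_i)$,
$$\log Z_i=\int_0^yx_i\,dM'+\int_0^y\{g(x_i)-x_i\}\,dN'-\int_0^yr_ix_i\,d\Lambda.$$
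By (4), the last term has $L^q$ norm at most $K/m(y)$. The same holds for the middle term, since by (5) it lies between $0$ and $K(\int x_i^2dM'+\rho\int x_i\,d\Lambda)$. Applying (8) to $x_i$ and to $x_i-r_i/(n\sigma)$, we obtain
$$\|\log Z_i\|_q\le Km(y)^{-1/2},\qquad\Big\|\log Z_i-\sum_{j\ne i}h(O_i,O_j)\Big\|_q\le K/m(y).$$
The result now follows from $|Z_i-1-\log Z_i|\le(1+Z_i)\log^2Z_i$ and Cauchy–Schwarz. ∎

The next lemma accounts for $\widehat r$ and controls the sum of the relative errors. Put
$$u_i=\mathbb 1_{\Omega_\gamma}(\widehat Z_i-Z_i),\qquad v_i=Z_i-1+u_i.$$
Let $\nu_i$ be the rank of $Y_i$ in decreasing order, with ties broken by index.

**Lemma A5.** *We have $|v_i|\le K(1+Z_i)$, $\big\||u|\big\|_{2p}\le K\gamma$ and $\|\sum_iv_i\|_p\le K(1+\gamma)\kappa$.*

*Proof.* Let $L_i=\int_{(0,Y_i)}g(x_i)\,dN$, and let $\widehat L_i$ be the same integral computed with $\widehat r$. At censoring times before $Y_i$, the values of $R-1$ are distinct integers in $[\nu_i,n]$. Thus
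$$L_i\le\rho\log(en/\nu_i),\qquad\sum_iL_i^q\le Kn.\tag{9}$$

Put $\delta=\gamma/\sqrt n\le1/\log(en)$. On $\Omega_\gamma$, replacing $r$ by $\widehat r$ multiplies each of $x_i$ and $x_i/(1-x_i)$ by a factor in $[e^{-2\delta},e^{2\delta}]$. By concavity of $\log(1+\cdot)$, the same is true of $g(x_i)$. Hence $|\widehat L_i-L_i|\le7\delta L_i\le7\rho$. Since $\widehat Z_i=Z_ie^{\widehat L_i-L_i}$,
$$|u_i|\le K\delta Z_iL_i\le KZ_i.$$
This gives the first claim. The second follows from $|u|\le K\delta(\sum Z_i^4)^{1/4}(\sum L_i^4)^{1/4}$, (9) and Lemma A4.

For the third claim, define
$$\xi_j=Z_j+\frac1{R(Y_j)}\sum_{i:Y_i\ge Y_j}\{Z_i(Y_j)+Z_i\}.$$
We first show that $\mathbb E(\xi_j^q\mid O_j)\le K$ for every $q$. Deleting a subject $j\ne i$ removes at most one factor from $Z_i(t)$. That factor is at most $1+\rho$, and the others can only increase. Lemma A4 for the reduced sample therefore bounds all moments of $Z_i(Y_j)$ and $Z_i$ given $(O_i,O_j)$, on $\{Y_i\ge Y_j\}$. Under the same conditioning, $R(Y_j)$ is stochastically larger than the variable $1+R'(Y_j)$ in (7). By Jensen and Cauchy–Schwarz,
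$$\mathbb E(\xi_j^q\mid O_j)\le K+nH(Y_j)\,K/m(Y_j)\le K.$$

Let $\bar Z(t)=\sum_{i:Y_i\ge t}x_i(t)Z_i(t)$ and $M=\sum_iM_i$. Sum the identities
$$Z_i-1=\int_{(0,Y_i)}Z_i(t)\{e^{g(x_i)}-1\}\,dN-\int_0^{Y_i}Z_i(t)\,r_i\,d\Lambda$$
over $i$. The $d\Lambda$ terms add up to $-\int\bar ZD\,d\Lambda$. By (5), the total jump at a censoring time $Y_j$ differs from $\bar Z(Y_j)$ by at most $K\xi_j/R(Y_j)$. Hence, with $\Xi^2=\sum_j(1-\Delta_j)\xi_j^2$,
$$\Big|\sum_i(Z_i-1)-\int\bar Z\,dM\Big|\le K\sum_j\frac{(1-\Delta_j)\xi_j}{R(Y_j)}\le K\Xi.$$
As $\bar Z(Y_j)\le\rho\xi_j$, the first Burkholder inequality gives $\|\sum(Z_i-1)\|_p\le K\|\Xi\|_p$.

Now apply Lemma A2 with $w=1-\Delta$. If $\lambda\ge1$, apply it to $\Xi^2$. If $\lambda<1$, apply it to $\sum(1-\Delta_j)\xi_j\ge\Xi$. In both cases $\|\Xi\|_p\le K\kappa$.

Finally, exchanging the order of summation gives $\sum_iZ_iL_i\le K\sum_j(1-\Delta_j)\xi_j$. Lemma A2 and $\lambda\le n$ then yield $\|\sum u_i\|_p\le K\delta(\lambda+\lambda^{1/p})\le K\gamma\kappa$. ∎

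*Proof of Theorem 1.* Put $b=a-\mu$. On $\Omega_\gamma$,
$$n(\widehat Q_n-Q_n)=\sum_ib_iv_i+\mu\sum_iv_i .$$
By Lemmas A3 and A5, the second term has $L^p$ norm at most $K(1+\gamma)\mathcal E_n$. Let $\tau=\|\sum\varepsilon_ib_i\|_p\le2\mathcal E_n$. It remains to show that $\|\sum b_iv_i\|_p\le K(1+\gamma)\tau$. Split $b=b^\flat+b^\sharp$, where $b^\flat=b\,\mathbb 1(\|b\|\le2\tau)$.

*Step 1: large values.* Put $w=\|b^\sharp\|$. Since $\|\max_i\|b_i\|\|_p\le\tau$, we have $\Pr(\max_iw_i>0)\le1/2$. Also $\Pr(\max_iw_i>t)\ge z/(1+z)$ with $z=n\Pr(w>t)$. Therefore
$$n\Pr(w>t)\le2\Pr(\max_iw_i>t),\qquad t\ge0.$$
Integration gives $n\mathbb Ew\le2\tau$ and $n\mathbb Ew^p\le2\tau^p$. Lemmas A2, A4 and A5 yield $\|\sum b_i^\sharp v_i\|_p\le K\tau$.

*Step 2: the nonlinear part.* The contraction and Hoffmann-Jørgensen inequalities give
$$\|\operatorname{Rad}(b^\flat)\|_{2p}\le K\tau.\tag{10}$$
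Since $\Pr\{m(Y)\le z\}\le z/n$, we have $n\mathbb E\bar m(Y)^{-2}\le2$. Lemma A2, with $w=\bar m(Y)^{-2}\le1$ and $\xi_i=\bar m(Y_i)^2e_i^2$, then gives $\big\||e|\big\|_{2p}\le K$. By (3), (10), Lemma A5 and Cauchy–Schwarz,
$$\Big\|\sum_ib_i^\flat(e_i+u_i)\Big\|_p\le K(1+\gamma)\tau.$$

*Step 3: the linear part.* Let $\Gamma=\max_i\nu_i/\bar m(Y_i)$. If $\Gamma>z$, then for some integer $l>z$ at least $l$ subjects have $m(Y_j)\le l/z$. For a given $l$, this has probability at most $\binom nl\{l/(zn)\}^l\le(e/z)^l$. Hence $\Pr(\Gamma>z)\le2^{1-z}$ for $z\ge2e$, and $\|\Gamma\|_{2p}\le K$.

Decouple, and then symmetrize conditionally on the first sample, using that $h$ is centred in its second argument. With $G_{ij}=h(O_i,O_j')\mathbb 1(i\ne j)$, this gives
$$\Big\|\sum_{i\ne j}b_i^\flat h(O_i,O_j)\Big\|_p\le K\Big\|\sum_i(G\varepsilon)_ib_i^\flat\Big\|_p.$$
Let $\nu_j'$ and $\Gamma'$ refer to the second sample. By (6),
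$$|G_{ij}|\le K(\Gamma+\Gamma')/\max(\nu_i,\nu_j').$$
Condition on both samples, and order the rows and columns by rank. Kahane's inequality and Lemma A1 bound the last norm by $K\|(\Gamma+\Gamma')\operatorname{Rad}(b^\flat)\|_p$. By (10) and Cauchy–Schwarz, this is at most $K\tau$.

Since $v_i=\sum_{j\ne i}h(O_i,O_j)+e_i+u_i$, the three steps prove the theorem. ∎

### 7.3 Proof of Theorem 2

The idea is to replace the relative errors of the weights by functions of finitely many cell counts, and then to compare with a slightly larger iid sample. All constants and $o(1)$ terms below are independent of $\mathcal F$.

By symmetrization and Lemma A3, for $n\ge1/p_0$,
$$\Big\|\sum_i\varepsilon_ia_i\Big\|_p\le K_0\mathcal E_n,\tag{11}$$
where $K_0$ depends only on $p$ and $p_0$.

*Step 1: discretization.* Fix $0<\delta<1/4$. Choose a finite partition $\mathcal P$ of the sample space into cells of positive probability, refining the partition by $\Delta$, such that $\bar k=\mathbb E(k\mid\mathcal P\otimes\mathcal P)$ satisfies $\|k-\bar k\|_2\le\delta^2$. Let $A_1,\dots,A_J$ be the uncensored cells, with probabilities $q_j$, sample counts $n_j$ and means $\mu_j=\mathbb E(a\mid A_j)$.

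For $o\in A_j$, put $z_j=n^{-1}\sum_l\bar k(o,O_l)$. This is a function of the cell counts, and its $L^q$ norms are $O(n^{-1/2})$. Because $k-\bar k$ is centred in its second argument,
$$\mathbb E\sum_i\Big\{\frac1n\sum_{l\ne i}(k-\bar k)(O_i,O_l)\Big\}^2\le\delta^4.$$
The diagonal terms of $\bar k$ have sum of squares $O(1/n)$. By Assumption 2.1 and Markov's inequality, the event
$$\Omega_{n,\delta}=\Big\{\sum_j\sum_{i:O_i\in A_j}(\widehat Z_i-1-z_j)^2\le4\delta^2\Big\}$$
satisfies $\liminf\Pr(\Omega_{n,\delta})\ge1-\delta^2$.

Put $U_j=\sum_{i:O_i\in A_j}(a_i-\mu_j)$ and $\widehat G_j=\{n_j(1+z_j)-nq_j\}/\sqrt n$. Then
$$n(\widehat Q_n-Q)=\sum_j\sum_{i:O_i\in A_j}a_i(\widehat Z_i-1-z_j)+\sum_jz_jU_j+\sum_j(U_j+\sqrt n\,\widehat G_j\mu_j).\tag{12}$$
By (3) and (11), the first term, restricted to $\Omega_{n,\delta}$, has $L^p$ norm at most $3\delta K_0\mathcal E_n$.

*Step 2: bounds within cells.* Let $U_j(l)$ be a sum of $l$ iid vectors with the law of $a-\mu_j$ given $A_j$, independently over $j$. Given the cell labels of the observations, $(U_j)_j$ has the law of $(U_j(n_j))_j$.

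By contraction, (11) also holds with $a\mathbb 1_{A_j}$ in place of $a$. Given the labels, the $L^p$ norm of this restricted Rademacher sum is at least $\|\mu_j\|\sqrt{n_j/2}$, by the Jensen and Khinchine inequalities. By symmetrization, it is also at least $\frac12\|U_j(l)\|_p$ at $l=n_j$. The map $l\mapsto\|U_j(l)\|_p$ is nondecreasing and subadditive, and $\Pr(n_j\ge nq_j/2)\to1$. Therefore, for large $n$,
$$\sqrt n\|\mu_j\|+\|U_j(2n)\|_p\le K_{\mathcal P}\mathcal E_n.\tag{13}$$
Conditioning on the labels now shows that the second term of (12) has $L^p$ norm $o(1)\mathcal E_n$.

*Step 3: comparison with a larger sample.* For a vector $\mathbf l$ of $J$ nonnegative integers and $x\in\mathbb R^J$, define
$$\Phi(\mathbf l,x)=\Big\|\sum_j\{U_j(l_j)+\sqrt n\,x_j\mu_j\}\Big\|_p.$$
This function is convex in $x$ and, by Jensen's inequality, nondecreasing in each $l_j$. By (13), it is $K_{\mathcal P}\mathcal E_n$-Lipschitz in $x$, and it is at most $K_{\mathcal P}\mathcal E_n(1+|x|)$ when all $l_j\le2n$. The third term of (12) has $L^p$ norm $\|\Phi(\mathbf n,\widehat G)\|_p$, where $\mathbf n=(n_j)$.

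Take an iid sample of size $n'=\lceil(1+2\delta)n\rceil$, with counts $\mathbf n'=(n_j')$, and put $G_j'=(n_j'-n'q_j)/\sqrt n$. Then
$$\|\Phi(\mathbf n',G')\|_p=\mathcal E_{n'}\le(n'/n)\,\mathcal E_n,$$
because a sample mean is the average of the means of its subsamples of size $n$.

The vectors $\widehat G$ and $G'$ have bounded moments of all orders. They converge in law, and hence in the $p$-Wasserstein distance, to centred Gaussian vectors $\widehat G_\infty$ and $G'_\infty$. For $c\in\mathbb R^J$ and $\psi=\sum_jc_j\mathbb 1_{A_j}$, Assumption 2.2 gives
$$\operatorname{Var}(c^\top\widehat G_\infty)=\operatorname{Var}\{\mathbb E(\psi+\mathcal K\psi\mid\mathcal P)\}\le\operatorname{Var}(\psi)\le\operatorname{Var}(c^\top G_\infty').$$
So $G_\infty'$ has the law of $\widehat G_\infty$ plus an independent centred vector.

Set $l_j=\lceil(1+\delta)nq_j\rceil$. With probability tending to one, $\mathbf n\le\mathbf l\le\mathbf n'$ coordinatewise. The properties of $\Phi$ now give
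$$\begin{aligned}\|\Phi(\mathbf n,\widehat G)\|_p&\le\|\Phi(\mathbf l,\widehat G_\infty)\|_p+o(1)\mathcal E_n\\&\le\|\Phi(\mathbf l,G'_\infty)\|_p+o(1)\mathcal E_n\\&\le\|\Phi(\mathbf n',G')\|_p+o(1)\mathcal E_n.\end{aligned}$$
Collecting the three terms of (12),
$$n\|\mathbb 1_{\Omega_{n,\delta}}(\widehat Q_n-Q)\|_{\mathcal F,p}\le\{1+(2+3K_0)\delta+o(1)\}\,\mathcal E_n.$$
Let $\delta$ tend to zero sufficiently slowly with $n$, and take $\Omega_n'=\Omega_{n,\delta}$. For the finitely many small $n$ not covered, take $\Omega_n'$ empty. ∎

### 7.4 Remaining proofs

*Proof of Lemma 1.* Put $c_i=\int_0^{Y_i}(V_i-\bar v)r_i\,d\Lambda$ and
$$k(O_i,O_j)=\Delta_i\Big\{\int_{(0,Y_i)}\frac{r_i\,dM_j}{\sigma}+c_i^\top I^{-1}\ell_j\Big\}.$$
Both $c_i$ and $\ell_i$ have moments of all orders, since $\Lambda(Y)$ is stochastically smaller than a unit exponential variable.

We first identify $\mathcal K$, as in Robins and Rotnitzky (1992). Let $a\in L^2(P)$ be real and vanish on $\{\Delta=0\}$. Then $a_1\,dM_1=-a_1r_1\mathbb 1(Y_1\ge t)\,d\Lambda$. With $\alpha(t)=\mathbb E\{a\,r(t,X)\mathbb 1(Y\ge t)\}$, it follows that
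$$\mathbb E\Big(a_1\int\phi\,dM_1\Big)=-\int\phi\,\alpha\,d\Lambda,\qquad\mathbb E(a_1\ell_1)=-\mathbb E(a_1c_1).$$
The map $\phi\mapsto\int\phi\,dM_1$ is an isometry on $L^2(\sigma\,d\Lambda)$, and its range is orthogonal to $\ell_1$. Hence
$$-\Pi a(O_1)=\int\frac\alpha\sigma\,dM_1+\mathbb E(a_1c_1)^\top I^{-1}\ell_1=\mathcal Ka(O_1).$$
This proves Assumption 2.2, and it does not use (2).

Next let $A\subset\{\Delta=1\}$ be any set with $\mathbb E\{\mathbb 1_A/H(Y)\}<\infty$. By (4), $\mathbb 1_A(o)k(o,o')$ is square integrable. We show that
$$\sum_{i:O_i\in A}\Big\{\widehat Z_i-1-\frac1n\sum_{j\ne i}k(O_i,O_j)\Big\}^2=o_{\mathbb P}(1).\tag{14}$$
The lemma is the case $A=\{\Delta=1\}$.

By dominated convergence,
$$n\,\mathbb E\{\mathbb 1_A\bar m(Y)^{-2}\}\le\mathbb E[\mathbb 1_A/\{H(Y)\bar m(Y)\}]\to0.$$
So, with probability tending to one, no observation in $A$ has $m(Y_i)<1$. Lemma A4 also gives $\sum_{O_i\in A}e_i^2=o_{\mathbb P}(1)$. This matches $Z_i-1$ with the first part of $k$.

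For the second part, differentiate $L_i$ with respect to $\beta$:
$$\dot L_i=\int_{(0,Y_i)}g'(x_i)x_i(V_i-\bar V)\,dN,\qquad\bar V(t)=\sum_{l:Y_l\ge t}x_l(t)V_l(t).$$
In a fixed neighbourhood of $\beta$, the first two derivatives are bounded by a constant times $L_i$. By (9), uniformly in $i$,
$$\widehat Z_i-Z_i=Z_i\{(\widehat\beta-\beta)^\top\dot L_i+O_{\mathbb P}(n^{-1})(L_i+L_i^2)\}.$$
The remainders have sum of squares $O_{\mathbb P}(1/n)$, by (9) and Lemma A4.

Given $O_1$, we have $Z_1\to1$ in probability. The martingale part of $\dot L_1$ tends to zero by (8). Its compensator tends to $c_1$, by the law of large numbers at each $t$ and bounded convergence. All moments of $Z_1$ and $L_1$ are bounded in $n$, so $\mathbb E|Z_1\dot L_1-c_1|^2\to0$. Therefore
$$\sum_i\{\widehat Z_i-Z_i-(\widehat\beta-\beta)^\top c_i\}^2=o_{\mathbb P}(1).$$
Insert the expansion of $\widehat\beta$. The diagonal terms $c_i^\top I^{-1}\ell_i/n$ have sum of squares $O_{\mathbb P}(1/n)$, and (14) follows. ∎

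*Proof of Theorem 3.* Under Assumption 3, $\liminf_n\Pr(\Omega_\gamma)\to1$ as $\gamma\to\infty$. Part 1 therefore follows from Theorem 1 and Markov's inequality.

For part 2, put $a=a_f$ and $a^\eta=a\,\mathbb 1\{|a|\le1/\eta,\ H(Y)\ge\eta\}$. Apply (14) with $A=\{\Delta=1,H(Y)\ge\eta\}$. Cauchy–Schwarz and the Hájek projection of a U-statistic with square-integrable kernel give
$$\sum_ia_i^\eta(\widehat Z_i-1)=\frac1n\sum_{i\ne j}a_i^\eta k(O_i,O_j)+o_{\mathbb P}(\sqrt n)=-\sum_j\Pi a^\eta(O_j)+o_{\mathbb P}(\sqrt n).$$
This is the required representation for $a^\eta$. By Theorem 1 with $p=2$, the contribution of $a-a^\eta$ to $\sqrt n(\widehat Q_n-Q)f$ has $L^2$ norm at most $K(1+\gamma)\|a-a^\eta\|_2$ on $\Omega_\gamma$. Its contribution to the normalized iid sum has $L^2$ norm at most $\|a-a^\eta\|_2$. Let $n\to\infty$, then $\eta\to0$, and then $\gamma\to\infty$.

For part 3, let $\mathcal F_\eta$ be the class of differences $f-f'$ with $\operatorname{Var}(a_f-a_{f'})<\eta^2$. The Donsker property gives total boundedness in this semimetric. It also gives $\sqrt n\,\mathbb E\|Q_n-Q\|_{\mathcal F_{\eta_n}}\to0$ for every $\eta_n\to0$ (van der Vaart and Wellner, 1996, Corollary 2.3.12). Part 1 transfers this asymptotic equicontinuity to $\widehat Q_n$, and part 2 supplies the finite-dimensional limits. ∎

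*Proof of Theorem 4.* By Theorem 3.1 and the law of large numbers in $L^1$,
$$n^{-1}\sum_i\widehat W_iX_i\to\mathbb E[\{1-\pi(X)\}X]$$
in probability. Thus the concave function $n^{-1}\widehat\ell^*$ converges pointwise in probability to the expected Bernoulli log-likelihood. That limit is strictly concave and is maximized at $\theta_0$, which proves part 1.

The Hessian of $n^{-1}\widehat\ell^*$ contains no weights. It converges locally uniformly to a continuous function equal to $-\Sigma$ at $\theta_0$. Put $\psi=\{1-\pi(X)-W\}X$. Functions of $X$ are orthogonal to the range of $\Pi$, so $\Pi\psi=-\Pi(WX)$. By Theorem 3.2,
$$n^{-1/2}\nabla\widehat\ell^*(\theta_0)=n^{-1/2}\sum_i(\psi-\Pi\psi)(O_i)+o_{\mathbb P}(1).$$
The summands have variance $\Psi_0-\Psi_1$, and a Taylor expansion gives the limit law.

For the intercept coordinate, the proof of Lemma 1 gives $\mathbb E(\Pi W)^2\ge\int\alpha^2\sigma^{-1}d\Lambda$, with $\alpha(t)\ge\Pr(t\le T<\infty)$. This integral is positive when $\Pr(C<T<\infty)>0$, which completes part 2.

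For part 3, write $n^{-1}\nabla\widehat\ell^*(\theta_0)$ as the centred sample mean of $\{1-\pi(X)\}X$ minus $\widehat Q_n-Q$ applied to the $d$ coordinate functions. For $d$ functions with a common envelope $F$, symmetrization and the sub-Gaussian maximal inequality bound the expected maximum of the absolute centred sample means by $2\{2\log(2d)\,\mathbb EF^2/n\}^{1/2}$. Use this with $F=1$ for the first term. For the second, use it with $F=W$ and apply Theorem 1. ∎
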